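\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vare}{\varepsilon}
\newcommand{\VaR}{\operatorname{\mathtt{VaR}}}
\newcommand{\ES}{\operatorname{\mathtt{ES}}}
\newcommand{\PELVE}{\operatorname{\mathtt{PELVE}}}
\newcommand{\oS}{\overline S}
\newcommand{\oV}{\overline V}
\newcommand{\oW}{\overline W}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
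\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Identification and scoring functions for the\\[1mm]
probability equivalent level of Value at Risk\\[1mm]
and higher-order Expected Shortfalls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many independent observations of a loss are needed to check, and how many to rank, forecasts of $\PELVE_n$, the probability equivalent level of Value at Risk and $n^{\mathrm{th}}$-order Expected Shortfall. Under mild conditions on the loss, the triple formed by $\PELVE_n$ and two quantiles has an identification function based on $n$ observations and a strictly consistent scoring function based on $2n$ observations. We prove that $2n$ cannot be lowered, even on the class of smooth, compactly supported perturbations of one distribution with a smooth positive density on an interval. For the triple, the scoring function only has to be integrable. The same bound holds for every finite vector of statistics that determines $\PELVE_n$, provided that its identification and scoring functions are regular, that is, locally dominated, smooth in expectation and non-degenerate. Under regularity we also show that three reports are necessary, that identification needs $n$ observations, and that no scoring function is convex in the report, or Lipschitz with an integrable constant. The case $n=1$ is the $\PELVE$ of Li and Wang.
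\end{abstract}

\section{Introduction}

When Value at Risk ($\VaR$) is replaced by Expected Shortfall ($\ES$), as in the Basel rules for market risk, the tail probability has to be multiplied by some factor if the required capital is to stay the same. This factor is the $\PELVE$ of Li and Wang \cite{LiWan}. Barczy, Ned\'enyi and S\"ut\H o \cite{BNS} studied the factor $\PELVE_n$ that arises from the $n^{\mathrm{th}}$-order Expected Shortfall of Fuchs et al.\ \cite{Fuc}. It belongs to the family of distorted $\PELVE$s of Fiori and Rosazza Gianin \cite{FioGia}. Estimators appear in \cite{LiWan} and \cite{BNS}, and Assa et al.\ \cite{ALW} calibrate distributions to a given $\PELVE$. Here we ask how forecasts of $\PELVE_n$ can be checked and ranked. We know of no earlier treatment of this question, even for $n=1$.

Forecasts are checked with identification functions and ranked with scoring functions, see Nolde and Ziegel \cite{NolZie}. A functional may have no scoring function of its own, as Gneiting \cite{Gne} showed for $\ES$, and two remedies are known. One is to report further statistics along with it. For $\ES$ it is enough to add $\VaR$, see Fissler and Ziegel \cite{FisZie}, and Frongillo and Kash \cite{FroKas} give a general theory. The other, due to Casalaina-Martin et al.\ \cite{Cas}, is to let the score depend on several independent observations. Han et al.\ \cite{HWW} apply it to polynomial distortions. We allow both remedies at once.

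Throughout, $n\in\NN$ and $\vare\in(0,1)$ are fixed, and $\alpha:=1-\vare$. Smooth means infinitely differentiable, and $C_c^\infty(J)$ is the space of smooth real functions with compact support in an open interval $J$. A bump is a non-negative, non-zero function of this kind. We begin with the risk measures, see \cite[Definitions 1.1, 1.2 and 1.6]{BNS}.

\begin{Def}
For a distribution function $F$ with finite mean, let $\VaR_F(p):=\inf\{x\in\RR:F(x)\geq p\}$, $p\in(0,1)$, and
\begin{align*}
\ES_{F,n}(p)&:=\frac{n}{(1-p)^n}\int_p^1(s-p)^{n-1}\VaR_F(s)\,\dd s,\qquad p\in[0,1),\\
\Pi_{\vare,n}(F)&:=\inf\big\{c\in[1,1/\vare]:\ES_{F,n}(1-c\vare)\leq\VaR_F(\alpha)\big\}.
\end{align*}
The number $\Pi_{\vare,n}(F)$ is the $\PELVE_n$ of $F$ at level $\vare$.
\end{Def}

Let $\cG$ be the class of all $F$ with finite mean such that $\VaR_F$ is continuous and strictly increasing and $\ES_{F,n}(0)<\VaR_F(\alpha)$. For $F\in\cG$, the function $\ES_{F,n}(p)=\int_0^1nt^{n-1}\VaR_F(p+(1-p)t)\,\dd t$ is continuous and strictly increasing, and it exceeds $\VaR_F(p)$. So the equation $\ES_{F,n}(p)=\VaR_F(\alpha)$ has the unique solution $p(F):=1-\vare\Pi_{\vare,n}(F)\in(0,\alpha)$. Reporting $\PELVE_n$ is the same as reporting $p(F)$. We put
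\[
\Theta(F):=(v(F),p(F),w(F)),\qquad v(F):=\VaR_F(\alpha),\qquad w(F):=\VaR_F(p(F)).
\]

\begin{Def}
Let $\Gamma$ map a class of distribution functions into a set $\cA\subset\RR^k$ of reports. A kernel with $m$ observations is a real- or vector-valued function $A$ on $\cA\times\RR^m$ such that $\overline A(r,F):=\EE A(r,Y_1,\ldots,Y_m)$ exists and is finite for all $r\in\cA$ and all $F$ in the class, where $Y_1,\ldots,Y_m$ are independent with distribution function $F$.

An $\RR^k$-valued kernel $V$ is an identification function for $\Gamma$ if $\oV(r,F)=0$ is equivalent to $r=\Gamma(F)$. A real-valued kernel $S$ is a (strictly consistent) scoring function for $\Gamma$ if $\Gamma(F)$ is the unique minimizer of $\oS(\cdot,F)$ for each $F$ in the class.
\end{Def}

Our lower bounds are proved on the following small class, so they hold on every class containing it.

\begin{Def}\label{Def_F}
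Fix $F_0\in\cG$ with a density $f_0$ that is smooth and positive on an open interval $I$ and zero elsewhere. Let
\[
\cH:=C_c^\infty(I),\qquad \cF:=\{F\in(F_0+\cH)\cap\cG: F'>0\text{ on }I\},\qquad (v_0,p_0,w_0):=\Theta(F_0).
\]
\end{Def}

For instance, $F_0$ may be uniform if $\vare<1/(n+1)$, see \cite[Example 4.1]{BNS}. For small $\vare$ it may be exponential, normal, or Pareto with finite mean.

Once further reports are allowed, some restriction is unavoidable, because a whole distribution can be encoded in one real number, see \cite{FroKas}. As in \cite{Cas} and \cite{FroKas}, we require the reported vector to be identifiable. We add smoothness and non-degeneracy conditions.

\begin{Def}\label{Def_reg}
Let $\cA\subset\RR^k$ be open and $\Gamma:\cF\to\cA$. We say that $\Gamma$ determines $\PELVE_n$ if $\Pi_{\vare,n}$ is constant on each level set of $\Gamma$. An identification or scoring function $A$ for $\Gamma$ with $m$ observations is called regular if
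\begin{itemize}
\item[(i)] for each compact $U\subset\cA$ there is an $F_0^{\otimes m}$-integrable $\Lambda$ with $|A(r,\cdot)|\leq\Lambda$, $r\in U$;
\item[(ii)] $\overline A(\cdot,F)$ is smooth for each $F\in\cF$;
\item[(iii)] at each point $(\Gamma(F),F)$, $F\in\cF$, the following holds. For an identification function $V$, the matrix $\partial_r\oV$ is invertible and the derivative $\partial_F\oV:\cH\to\RR^k$ is onto. For a scoring function $S$, the Hessian $\partial_r^2\oS$ is positive definite.
\end{itemize}
\end{Def}

The kernel itself may be discontinuous. Surjectivity of $\partial_F\oV$ says that no report is redundant.

\begin{Rem}
A slice is a finite-dimensional affine subspace of $F_0+\cH$ or of $\cH$. The words polynomial, form (homogeneous polynomial), smooth and near always refer to restrictions to slices. The class $\cF$ meets each slice in an open set. Since $|F'|/f_0$ is bounded for $F\in F_0+\cH$, the formula
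\[
\overline A(r,F)=\int_{I^m}A(r,y)F'(y_1)\cdots F'(y_m)\,\dd y
\]
extends $\overline A(r,\cdot)$ to a polynomial of degree at most $m$ on $F_0+\cH$. Under (ii), polynomial interpolation shows that this extension is jointly smooth in $(r,F)$.

If $\zeta$ is smooth near $0$, its Taylor term of degree $j$ is a form $\zeta^{(j)}$, which extends to complex arguments. An identity between smooth functions yields an identity between their formal Taylor series, and complex vectors may be substituted in the latter.
\proofend
\end{Rem}

We show that $\Theta$ has an identification function with $n$ observations and a scoring function with $2n$ observations, and that it has no scoring function on $\cF$ with fewer (Proposition \ref{Pro_upper} and Theorem \ref{Thm_triple}). Our main result, Theorem \ref{Thm_main}, says that $2n$ observations remain necessary however many further statistics are reported, as long as the identification and scoring functions are regular. In particular, within this regular setting, no finite list of companions does for $\PELVE$ what $\VaR$ does for $\ES$.

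The closest earlier results concern a single observation. Fissler and Hoga \cite{FisHog} show that several systemic risk measures, reported together with $\VaR$, have identification functions but no scoring functions. Jia \cite{Jia} finds, for central moments, an unbounded gap between the numbers of reports needed for the two tasks. Our gap is in the number of observations, and it persists for every finite number of reports. The algebraic lower bounds on the number of observations in \cite{Cas} come from the degree of a single level set. Such an argument cannot give more than $n$ here, since the level sets of $\Theta$ are defined by equations of degree at most $n$. We use instead that different level sets meet at distributions whose $\alpha$-quantile is not unique. The difference of two expected scores vanishes there to second order, and this doubles the degree.

Section \ref{Sec_upper} gives the constructions, and Section \ref{Sec_triple} the lower bound for $\Theta$. Section \ref{Sec_level} describes the level sets of a regularly identifiable vector that determines $\PELVE_n$. It shows that such a vector has at least three components and needs $n$ observations. Section \ref{Sec_main} proves the main result, and Section \ref{Sec_Lip} rules out regular Lipschitz scores. Two algebraic lemmas are proved in Appendix \ref{App}.

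\section{An identification function and a scoring function}\label{Sec_upper}

For $w\in\RR$ and $p\in(0,1)$, let
\begin{align*}
R(w,p,F)&:=w+\int_w^\infty\Big(1-\Big(\frac{F(z)-p}{1-p}\Big)^n\Big)\dd z,\\
K(w,p,y)&:=w+\frac1{1-p}\sum_{j=1}^n\Big(\frac{-p}{1-p}\Big)^{j-1}(y_{[j]}-w)^+,\qquad y\in\RR^n,
\end{align*}
where $y_{[1]}\geq\cdots\geq y_{[n]}$ are the ordered coordinates of $y$. For $n=1$ the next lemma is the formula of Rockafellar and Uryasev \cite{RocUry}. Representations of this kind for piecewise polynomial distortions are given by Cao et al.\ \cite{Cao}.

\begin{Lem}\label{Lem_K}
If $F$ has finite mean, then $\EE K(w,p,Y_1,\ldots,Y_n)=R(w,p,F)$. If also $F(w)=p$, then $R(w,p,F)=\ES_{F,n}(p)$.
\end{Lem}

\noindent{\bf Proof.}
Let $\beta:=-p/(1-p)$, and let $N(z)$ count the $Y_i$ that exceed $z$. Then
\[
\EE\beta^{N(z)}=\Big(\frac{F(z)-p}{1-p}\Big)^n,\qquad
1-\beta^{N(z)}=\frac1{1-p}\sum_{j=1}^n\beta^{j-1}\bone_{\{Y_{[j]}>z\}}.
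\]
Integration over $z>w$ gives the first claim. Next, $\ES_{F,n}(p)$ is the mean of the distribution function $((F-p)^+/(1-p))^n$. If $F(w)=p$, this distribution is concentrated on $[w,\infty)$ and has mean $R(w,p,F)$.
\proofend

\medskip
The polynomial $u\mapsto R(w,p,F+u)$ on $\cH$ has degree $n$. Its terms of degrees $1$ and $n$ are
\begin{equation}\label{R_terms}
-\frac{n}{(1-p)^n}\int_w^\infty(F-p)^{n-1}u\,\dd z\qquad\text{and}\qquad-\frac1{(1-p)^n}\int_w^\infty u^n\,\dd z.
\end{equation}
The scoring function below multiplies independent copies, a device taken from \cite{Cas}.

\begin{Pro}\label{Pro_upper}
For $r=(v,p,w)\in\RR\times(0,1)\times\RR$ and $y,y'\in\RR^n$, let
\[
W(r,y):=\big(\bone_{\{y_1\leq v\}}-\alpha,\ \bone_{\{y_1\leq w\}}-p,\ K(w,p,y)-v\big),\qquad
S(r,y,y'):=W(r,y)\cdot W(r,y').
\]
Then $W$ is an identification function and $S$ is a scoring function for $\Theta$ on $\cG$. On $\cF$, with $\cA=I\times(0,1)\times I$, both are regular.
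\end{Pro}

\noindent{\bf Proof.}
By Lemma \ref{Lem_K}, $\oW(r,F)=0$ means
\begin{equation}\label{three}
F(v)=\alpha,\qquad F(w)=p,\qquad R(w,p,F)=v,
\end{equation}
and for $F\in\cG$ this is equivalent to $r=\Theta(F)$. By independence, $\oS=|\oW|^2$. Conditions (i) and (ii) of Definition \ref{Def_reg} follow from the formulae. At a solution of \eqref{three} we have $\partial_wR=0$ and
\begin{equation}\label{Jac}
\partial_r\oW=\begin{pmatrix}F'(v)&0&0\\0&-1&F'(w)\\-1&\partial_pR&0\end{pmatrix},\qquad
\partial_pR=\frac{n}{(1-p)^{n+1}}\int_w^\infty(F-p)^{n-1}(1-F)\,\dd z>0.
\end{equation}
So $\partial_r\oW$ is invertible, and $\partial_r^2\oS=2(\partial_r\oW)^\top\partial_r\oW$ is positive definite. The components of $\partial_F\oW$ are $u\mapsto u(v)$, $u\mapsto u(w)$ and the first functional in \eqref{R_terms}, and these are linearly independent.
\proofend

\medskip
By \eqref{Jac} and the implicit function theorem, $\Theta$ is smooth on $\cF$.

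\begin{Ex}
For $n=1$, a forecast $c$ of $\PELVE$ and forecasts $v$, $w$ of the two quantiles are all correct for a loss $Y$ with distribution in $\cG$ if and only if
\[
\bone_{\{Y>v\}}-\vare,\qquad \bone_{\{Y>w\}}-c\vare,\qquad (Y-w)^+-c\vare(v-w)
\]
have mean zero.
\proofend
\end{Ex}

\section{Scoring $\PELVE_n$ together with two quantiles}\label{Sec_triple}

We first open a small gap in $F_0$. Fix a smooth $\chi:\RR\to\RR$ with $\chi=0$ on $[-1,1]$, $\chi'>0$ elsewhere, and $\chi(t)=t$ for $|t|\geq2$. For small $\eta>0$, let
\begin{gather*}
\chi_\eta(y):=v_0+\eta\chi\Big(\frac{y-v_0}{\eta}\Big),\qquad F_\eta:=F_0\circ\chi_\eta,\qquad \gamma_\eta:=F_\eta-F_0\in\cH,\\
\cH_\eta:=C_c^\infty\big(I\cap(-\infty,v_0-2\eta)\big).
\end{gather*}
Then $F_\eta=\alpha$ on the gap $[v_0-\eta,v_0+\eta]$, and $F_\eta'>0$ on the rest of $I$. The function $\gamma_\eta$ is supported in $[v_0-2\eta,v_0+2\eta]$, and $|\gamma_\eta'|/f_0$ is bounded uniformly in $\eta$.

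No regularity is assumed in the following result.

\begin{Thm}\label{Thm_triple}
The triple $\Theta$ has a scoring function on $\cF$ with $m$ observations if and only if $m\geq2n$.
\end{Thm}

\noindent{\bf Proof.}
Sufficiency follows from Proposition \ref{Pro_upper}. Suppose that $S$ is a scoring function with $m<2n$. For $G\in F_\eta+\cH_\eta$ and $r=(v,p,w)$, we say that $r$ \emph{fits} $G$ if $G'>0$ on $I$ outside the gap and
\[
|v-v_0|<\eta,\qquad w\in I,\qquad w<v_0-2\eta,\qquad G(w)=p,\qquad R(w,p,G)=v.
\]

\emph{Step 1. If $r$ fits $G$, then $r\in\Theta(\cF)$ and $r$ minimizes $\oS(\cdot,G)$.}

Choose $g\in\cH$ with $g(v)=g(w)=0$ and $g'>0$ on $[v_0-2\eta,v_0+2\eta]$, and a bump $b$ in $(w,v_0-2\eta)$. By \eqref{R_terms} and the implicit function theorem, there is a smooth $\lambda$ with $\lambda(0)=0$ such that $G_t:=G+tg+\lambda(t)b$ satisfies \eqref{three}. For small $t>0$ its density is positive on $I$, and $\ES_{G_t,n}(0)<\ES_{G_t,n}(p)=v$. Hence $G_t\in\cF$ and $\Theta(G_t)=r$. So $r$ minimizes $\oS(\cdot,G_t)$, and we let $t\downarrow0$.

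\smallskip
\emph{Step 2. Suppose that $r=(v,p,w)$ and $r'=(v',p',w')$ both fit $G$, with $w\neq w'$. Then $\oS(r,\cdot)=\oS(r',\cdot)$ on $G+\cW$, where $\cW:=\{u\in\cH_\eta:u(w)=u(w')=0\}$.}

We may assume $w<w'$. On $\cW$ consider the polynomials
\begin{gather*}
T(u):=R(w,p,G+u)-v,\qquad T'(u):=R(w',p',G+u)-v',\\
\Delta(u):=\oS(r,G+u)-\oS(r',G+u).
\end{gather*}
Let $N$ be the set of $u\in\cW$ such that both reports fit $G+u$. Fix bumps $b_1$ in $(w,w')$ and $b_2$ in $(w',v_0-2\eta)$. By \eqref{R_terms}, at each point of $N$ the differentials of $T$ and $T'$ are independent on the span of $b_1,b_2$. Near such a point, Step 1 gives $\Delta\leq0$ on $\{T=0\}$ and $\Delta\geq0$ on $\{T'=0\}$. Hence $\Delta$ vanishes on $N$, and its differential vanishes there on the tangent spaces of both hypersurfaces. These tangent spaces span $\cW$, so $\Delta$ vanishes to order at least $2$ on $N$.

Assume $\Delta\not\equiv0$, and let $j\geq2$ be its least order of vanishing at a point of $N$. After changing $G$, we may take this point to be $0$. On any finite-dimensional subspace containing $b_1,b_2$, the functions $T,T'$ are part of a coordinate system near $0$, and Taylor's formula gives
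\begin{equation}\label{Taylor_j}
\Delta=\sum_{i=0}^jM_i\,T^i(T')^{j-i}
\end{equation}
with smooth $M_i$. Put $P(\tau,\tau'):=\sum_iM_i(0)\tau^i(\tau')^{j-i}$. Then $\Delta^{(j)}=P(T^{(1)},T'^{(1)})$ on this subspace. So $P$ is determined by $\Delta^{(j)}$ on the span of $b_1,b_2$. It is therefore the same for all these subspaces, and it is not zero.

Apply Lemma \ref{Lem_Brauer} to the intervals $(w,w')$ and $(w',v_0-2\eta)$ and to the terms of degrees $1,\ldots,n-1$ of $T$ and $T'$. It yields $a_1,a_2$ such that, for $a=c_1a_1+c_2a_2$, by \eqref{R_terms},
\[
T(\sigma a)=\tau\sigma^n,\qquad T'(\sigma a)=\tau'\sigma^n,\qquad
\tau:=-\frac{c_1^n+c_2^n}{(1-p)^n},\qquad \tau':=-\frac{c_2^n}{(1-p')^n}.
\]
Choose $c_1,c_2\in\CC$ with $P(\tau,\tau')\neq0$, and use \eqref{Taylor_j} on a subspace that also contains the real and imaginary parts of $a$. The coefficient of $\sigma^{jn}$ in $\Delta(\sigma a)$ is then $P(\tau,\tau')$. Thus $m\geq jn\geq2n$, a contradiction.

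\smallskip
\emph{Step 3. Closing the gap.}

Fix a bump $b$ in $(w_0,v_0)$. Choose $\lambda_0>0$ so small that $F_0\pm\lambda_0b\in\cF$ and
\[
R(w_0,p_0,F_0+\lambda_0b)<v_0<R(w_0,p_0,F_0-\lambda_0b).
\]
By continuity there is an open interval $J\ni w_0$, to the left of the support of $b$ and independent of $\eta$, with the following property. For all small $\eta$, all $w\in J$ and $|v-v_0|<\eta$, the report $(v,F_0(w),w)$ fits $G=F_\eta+\lambda b$ for some $|\lambda|<\lambda_0$. Put
\[
\kappa(v,w):=\oS\big((v,F_0(w),w),F_\eta\big).
\]

Fix such $v$, $w$ and $G$. If $w'\neq w$ is close to $w$ and $v':=R(w',F_0(w'),G)$, then $(v',F_0(w'),w')$ also fits $G$. The differentials of $T$ and $T'$ are independent. So for each $v''$ close to $v$, some element of $G+\cW$ is fitted by both $(v'',F_0(w),w)$ and $(v',F_0(w'),w')$. Since $F_\eta\in G+\cW$, Step 2 gives $\kappa(v'',w)=\kappa(v',w')$.

It follows that $\kappa(\cdot,w)$ is locally constant, hence constant, and then that its value is locally constant in $w$. Therefore
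\[
\oS\big((v_0,F_0(w),w),F_\eta\big)=\oS\big((v_0,p_0,w_0),F_\eta\big),\qquad w\in J.
\]
Let $\eta\downarrow0$. By dominated convergence the same equality holds with $F_0$ in place of $F_\eta$. This contradicts the uniqueness of the minimizer at $F_0$.
\proofend

\section{Level sets of statistics that determine $\PELVE_n$}\label{Sec_level}

In this section, $\Gamma:\cF\to\cA\subset\RR^k$ determines $\PELVE_n$ and has a regular identification function $V$ with $\ell$ observations. We write $r_0:=\Gamma(F_0)$. The first lemma shows that, locally, $\Gamma$ also determines the two quantiles.

\begin{Lem}\label{Lem_level}
The triple $\Theta$ is constant along every continuous path that lies in a slice and in a level set of $\Gamma$.
\end{Lem}

\noindent{\bf Proof.}
On the level set $\{\Gamma=r\}$, the number $p=p(F)$ is constant. Let $F$ belong to this set. Since $\partial_F\oV(r,F)$ is onto, each $u$ in its null space is tangent to a smooth curve in the level set. Differentiating \eqref{three} along this curve gives
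\[
\lambda_F(u):=\frac{u(v(F))}{F'(v(F))}-\frac{n}{(1-p)^n}\int_{w(F)}^\infty(F-p)^{n-1}u\,\dd z=0.
\]
So $\lambda_F$ is a linear combination of the components of $\partial_F\oV(r,F)$. These depend polynomially on $F$. Hence the $\lambda_F$ along our path lie in a finite-dimensional space, and finitely many of them span the others. As a Schwartz distribution on $I$, $\lambda_F$ has singular support $\{w(F),v(F)\}$. Thus $v(F)$ and $w(F)$ take only finitely many values along the path. By continuity they are constant.
\proofend

\begin{Pro}\label{Pro_iden}
If $\Gamma:\cF\to\cA\subset\RR^k$ determines $\PELVE_n$ and has a regular identification function with $\ell$ observations, then $k\geq3$ and $\ell\geq n$.
\end{Pro}

\noindent{\bf Proof.}
By Lemma \ref{Lem_level}, $\oW(\Theta(F_0),\cdot)$ vanishes along the curves through $F_0$ used in its proof. Hence
\begin{equation}\label{kernels}
\ker\partial_F\oV(r_0,F_0)\subset\ker\partial_F\oW(\Theta(F_0),F_0).
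\end{equation}
The codimensions are $k$ and $3$, so $k\geq3$.

Consider a finite-dimensional subspace of $\cH$ on which $\partial_F\oV(r_0,F_0)$ is onto. Near $0$, the polynomial $T(u):=R(w_0,p_0,F_0+u)-v_0$ vanishes on the manifold $\{\oV(r_0,F_0+u)=0\}$, again by Lemma \ref{Lem_level}. Thus $T(u)=\beta(u)\cdot\oV(r_0,F_0+u)$ with a smooth $\beta$. If $\ell<n$, Lemma \ref{Lem_Brauer} gives a complex $a$ with $\oV(r_0,F_0+\sigma a)\equiv0$ and $\int_{w_0}^\infty a^n\,\dd z=1$. Then $T(\sigma a)\equiv0$, contrary to \eqref{R_terms}.
\proofend

\medskip
Next we follow the level sets as the gap opens. Let $A$ be a kernel with $m$ observations and $|A(r,\cdot)|\leq\Lambda$. For $F\in F_0+\cH$ and $\gamma\in\cH$,
\begin{equation}\label{small}
|\overline A(r,F+\gamma)-\overline A(r,F)|\leq c_0\int_{\{y:\ y_i\in\operatorname{supp}\gamma\text{ for some }i\}}\Lambda\,\dd F_0^{\otimes m},
\end{equation}
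where $c_0$ depends only on $m$ and on bounds for $|F'|/f_0$ and $|\gamma'|/f_0$. Suppose that $A$ is regular and that $x$ ranges over a bounded part of a finite-dimensional subspace of $\cH$. By \eqref{small}, $\overline A(r,F_0+\theta\gamma_\eta+x)\to\overline A(r,F_0+x)$ as $\eta\downarrow0$, uniformly in $x$ and $\theta\in[0,1]$ and locally uniformly in $r$. These are polynomials in $x$ of bounded degree, so their $x$-derivatives converge too. Their $r$-derivatives need not converge.

\begin{Lem}\label{Lem_param}
There exist
\begin{itemize}
\item a subspace $E=\RR e_0\oplus E'$ of $\cH$ with $\dim E'=d:=k-1$, where $e_0=1$ near $v_0$ and all elements of $E'$ vanish near $v_0$,
\item smooth coordinates $r=(v,s)\in\RR\times E'$ on a compact neighbourhood $U$ of $r_0=(v_0,0)$,
\item smooth functions $p(r)$ and $w(r)$ on $U$ with $\max_Uw<v_0$,
\end{itemize}
such that the following holds for all small $\eta$. There is a smooth $E$-valued function $x_\eta(r,\theta,u)$, defined for $r\in U$, $\theta\in[0,1]$ and $u\in\cH_\eta$ near $0$, for which
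\begin{equation}\label{family}
F=F_0+\theta\gamma_\eta+u+x_\eta(r,\theta,u)
\end{equation}
has these properties.
\begin{itemize}
\item[(a)] If $\theta<1$, then $F\in\cF$, $\Gamma(F)=r$, and $\partial_rx_\eta$ is invertible.
\item[(b)] The equations \eqref{three} hold for $F$ and $(v,p(r),w(r))$.
\item[(c)] We have $x_\eta(r,0,0)=x_0(r):=(\alpha-F_0(v))e_0+s$. Also $x_\eta(r,\theta,0)\to x_0(r)$ as $\eta\downarrow0$, uniformly in $r$ and $\theta$.
\item[(d)] We have $x_\eta(r,\theta,u)\in E'$ if $v=v_0$, and also if $\theta=1$ and $|v-v_0|\leq\eta$.
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Put $L:=\partial_F\oV(r_0,F_0)$. For $u\in\cH$, the function $u\circ\chi_\eta$ is constant near $v_0$, and $L(u\circ\chi_\eta)\to Lu$ by dominated convergence. So $L$ maps the functions that are constant near $v_0$ onto $\RR^k$. Choose a $k$-dimensional space $E$ of such functions on which $L$ is bijective. By \eqref{kernels}, evaluation at $v_0$ vanishes on $\ker L$. Since $\cH=E\oplus\ker L$, it does not vanish on $E$. This gives $e_0$ and $E'$.

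Take a small closed ball $B\subset E$ about $0$ such that $|x'|\leq f_0/4$ for $x\in B$. If $B$ and then $U$ are small enough, the map
\[
x\mapsto x-(L|_E)^{-1}\oV(r,F_0+x)
\]
sends $B$ into $\frac12B$ and has derivative of norm at most $\frac14$, for all $r\in U$. Its fixed point $x_0(r)$ is a local diffeomorphism, because $\partial_r\oV$ is invertible. After shrinking $U$, the formula in (c) defines coordinates $(v,s)$, with $v$ in a neighbourhood of $v_0$ on which the elements of $E$ are constant. Then $v=v(F_0+x_0(r))$. We let $p(r)$ and $w(r)$ be the other two components of $\Theta(F_0+x_0(r))$.

Now replace $F_0$ by $F_0+\theta\gamma_\eta+u$ in the displayed map. By \eqref{small}, for small $\eta$ and then $u$ near $0$, it is still a contraction of $B$ into its interior, for all $r$ and $\theta$. Let $x_\eta(r,\theta,u)$ be its fixed point. It is smooth by the implicit function theorem, and it satisfies (c).

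For $\theta<1$, the density of \eqref{family} equals $(1-\theta)f_0+\theta F_\eta'>0$ on $[v_0-2\eta,v_0+2\eta]$, and it is positive on the rest of $I$. The inequality $\ES_{F,n}(0)<\VaR_F(\alpha)$ persists, since the perturbations of $F_0$ are small uniformly and in $L^1$. So $F\in\cF$, and $\oV(r,F)=0$ gives $\Gamma(F)=r$. Differentiating this equation in $r$ shows that $\partial_rx_\eta$ is invertible. This proves (a).

Replacing $(\theta,u)$ by $(t\theta,tu)$, $t\in[0,1]$, joins $F$ to $F_0+x_0(r)$ inside a level set. So Lemma \ref{Lem_level} gives (b) for $\theta<1$, and continuity gives it for $\theta=1$. Finally, $F(v)=\alpha$ shows that the $e_0$-coordinate of $x_\eta$ is $\alpha-(F_0+\theta\gamma_\eta)(v)$, which yields (d).
\proofend

\section{Scoring $\PELVE_n$ with any number of reports}\label{Sec_main}

In the following theorem, the identification function may use any finite number of observations. By Proposition \ref{Pro_upper}, the bound is attained with $k=3$.

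\begin{Thm}\label{Thm_main}
Let $k\in\NN$. Suppose that $\Gamma:\cF\to\cA\subset\RR^k$ determines $\PELVE_n$ and has a regular identification function. If $\Gamma$ has a regular scoring function with $m$ observations, then $m\geq2n$.
\end{Thm}

\noindent{\bf Proof.}
Let $S$ be such a scoring function, and suppose $m<2n$. We use Lemma \ref{Lem_param} and identify $E'$ with $\RR^d$. By (a) and continuity in $\theta$,
\begin{equation}\label{minimizer}
r\text{ minimizes }\oS(\cdot,F)\text{ for every }F\text{ in \eqref{family}, including }\theta=1.
\end{equation}

\emph{Step 1. A mixed derivative of $\oS$ is invertible at some distribution with a gap.}

For $s,x\in\RR^d$ near $0$, let
\[
g_\theta(s,x):=\oS\big((v_0,s),F_0+\theta\gamma_\eta+x\big),\qquad X_\theta(s):=x_\eta((v_0,s),\theta,0)\in\RR^d.
\]
Let $C_\theta(s)$ be the $d\times d$ matrix $\partial_s\nabla_xg_\theta$, evaluated at $(s,X_\theta(s))$. We claim that $C_1(s^*)$ is invertible for some $\eta$ and $s^*$. Derivatives in the report are not controlled as $\eta\downarrow0$, so we use the contact set argument of Alexandrov, Bakelman and Pucci, see \cite[Section 9.1]{GilTru}.

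For $\theta=0$ we have $X_0(s)=s$ and $\nabla_sg_0(x,x)=0$. Differentiation gives $-C_0(x)=\partial_s^2g_0(x,x)$, which is positive definite. Choose $c,\delta>0$ such that $-C_0(x)\geq3c\,\mathrm{Id}$ for $|x|\leq\delta$, and such that $(v_0,s)$ is interior to $U$ for $|s|\leq2\delta$.

Let $\theta<1$. By (a), $X_\theta$ is injective and has invertible derivative. By (c), for small $\eta$ we have $|X_\theta(s)-s|<\delta$ whenever $|s|\leq2\delta$. Brouwer's theorem, applied to $s\mapsto x+s-X_\theta(s)$, shows that the image of this ball contains every $x$ with $|x|\leq\delta$. Let $s_\theta(x)$ be the smooth inverse. It tends to $x$ as $\eta\downarrow0$, uniformly in $x$ and $\theta<1$.

Put $\Phi_\theta(x):=g_\theta(s_\theta(x),x)$. Since $\nabla_sg_\theta(s_\theta(x),x)=0$, the symmetric matrix
\[
Q_\theta(x):=\partial_x^2g_\theta(s_\theta(x),x)-\Phi_\theta''(x)
\]
equals $-C_\theta(s_\theta(x))\,s_\theta'(x)$. In particular, $Q_0\geq3c\,\mathrm{Id}$. As $\eta\downarrow0$, both $\Phi_\theta$ and the first term of $Q_\theta$ converge uniformly to their values for $\theta=0$, by \eqref{small}. Hence we can fix $\eta$ so small that, for all $\theta<1$ and $|x|\leq\delta$,
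\[
|\Phi_\theta-\Phi_0|<\frac{c\delta^2}{4}\quad\text{and}\quad Q_\theta\geq\psi'',\qquad\text{where}\quad\psi(x):=c|x|^2-\Phi_\theta(x)+\Phi_0(x).
\]
We also require $\max_Uw<v_0-2\eta$.

If $|h|\leq c\delta/2$, then $\psi(x)-h\cdot x$ is larger on the sphere $|x|=\delta$ than at $0$, so it has an interior minimum. Thus the image of $\Xi:=\{|x|\leq\delta:\psi''(x)\geq0\}$ under $\nabla\psi$ contains the ball of radius $c\delta/2$. Writing $\omega>0$ for the volume of this ball, we get
\[
\omega\leq\int_\Xi\det\psi''\,\dd x\leq\int_{|x|\leq\delta}|\det Q_\theta|\,\dd x\leq\int_{|s|\leq2\delta}|\det C_\theta(s)|\,\dd s.
\]
For our fixed $\eta$, the last integrand is continuous in $(s,\theta)$ up to $\theta=1$. Letting $\theta\uparrow1$ proves the claim. Put $r^*:=(v_0,s^*)$.

\smallskip
\emph{Step 2. A curve of minimizers.}

For $r$ near $r^*$, $x\in\RR^d$ and $u\in\cH_\eta$ near $0$, let
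\[
\Sigma(r,x,u):=\oS(r,F_\eta+u+x),\qquad X(r,u):=x_\eta(r,1,u).
\]
By (d), $X$ takes values in $\RR^d$. Let $H(r,u)$ be the $k\times k$ matrix $\partial_r^2\Sigma$ and $C(r,u)$ the $d\times k$ matrix $\partial_r\nabla_x\Sigma$, both evaluated at $(r,X(r,u),u)$. By \eqref{minimizer}, $H\geq0$ and $\nabla_r\Sigma(r,X(r,u),u)=0$. We differentiate this identity and use the symmetry of $H$ to obtain
\begin{equation}\label{H_C}
H=-C^\top\partial_rX=-(\partial_rX)^\top C.
\end{equation}

We work in the region where the $s$-columns of $C$ are independent. It contains $(r^*,0)$ by Step 1. There $C^\top$ is injective, and the null space of $C$ is spanned by a smooth vector $\xi(r,u)$ with $v$-component $1$. The second expression in \eqref{H_C} gives $H\xi=0$. The first then gives $(\partial_rX)\xi=0$.

Let $r_t(u)$ be the integral curve of $\xi(\cdot,u)$ starting at $r^*$. Choose $t_0>0$ such that $r_t:=r_t(0)$ exists in this region for $t\in[0,t_0]$. Then $r_t(u)$ exists on $[0,t_0]$ for $u$ near $0$, and it is smooth. Along the curve, $X$ keeps the value $X^*(u):=X(r^*,u)$. Since $\nabla_r\Sigma=0$ and $C\xi=0$,
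\begin{equation}\label{constant}
\Sigma(r_t(u),X^*(u),u)\quad\text{and}\quad\nabla_x\Sigma(r_t(u),X^*(u),u)\quad\text{do not depend on }t.
\end{equation}
Put $x^*:=X^*(0)$, $G:=F_\eta+x^*$, $w_t:=w(r_t)$ and $p_t:=p(r_t)$ for $t\in(0,t_0]$. By (b), $p_t=G(w_t)$ and $R(w_t,p_t,G)=v_0+t$. Hence the numbers $w_t$ are pairwise distinct.

\smallskip
\emph{Step 3. The consequence of $m<2n$.}

Fix $t\in(0,t_0]$, and let
\[
\rho(u):=r_t-r_t(u)\in\RR^k,\qquad z(u):=x^*-X^*(u)\in\RR^d,\qquad\zeta:=(\rho,z).
\]
Here $\zeta(0)=0$, and $z$ does not depend on $t$. By \eqref{minimizer} and \eqref{constant}, the function $(r,x)\mapsto\Sigma(r,x,u)-\Sigma(r^*,x,u)$ vanishes together with its gradient at $(r_t(u),X^*(u))$. We apply Taylor's formula at this point and evaluate at $(r_t,x^*)$. This gives
\[
\oS(r_t,G+u)-\oS(r^*,G+u)=\zeta(u)^\top M(u)\zeta(u),
\]
where $M$ is smooth and symmetric, and the upper left $k\times k$ block of $M(0)$ is $\frac12H(r_t,0)$.

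The left-hand side is a polynomial of degree less than $2n$. So Lemma \ref{Lem_iso} provides a finite set $\cC_t$ of low forms with the following property. If $a$ is a complex common zero of $\cC_t$ and $z^{(n)}$, then $\zeta^{(j)}(a)=0$ for $j<n$, and $H(r_t,0)\rho^{(n)}(a)=0$. By \eqref{H_C} and the injectivity of $C^\top$, such an $a$ satisfies
\begin{equation}\label{null}
\partial_rX(r_t,0)\,\rho^{(n)}(a)=0.
\end{equation}

By (b), we have $R(w_t,p_t,F_\eta+u+X(r_t,u))=v_0+t$ for all $u$ near $0$. Therefore
\[
R(w_t,p_t,G+u)-(v_0+t)=\beta(u)\cdot\big(x^*-X(r_t,u)\big)
\]
with a smooth $\beta$. Since $X(r_t(u),u)=X^*(u)$, we also have
\[
x^*-X(r_t,u)=z(u)-N(u)\rho(u),
\]
where $N$ is smooth and $N(0)=\partial_rX(r_t,0)$. Substitute $u=\sigma a$ in these two identities and compare the coefficients of $\sigma^n$. By \eqref{R_terms} and \eqref{null},
\begin{equation}\label{tail_zero}
\int_{w_t}^\infty a(y)^n\,\dd y=0\qquad\text{for every common zero $a$ of $\cC_t$ and $z^{(n)}$.}
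\end{equation}

\smallskip
\emph{Step 4. Counting equations.}

Choose $k$ values of $t$, and label them so that $w_{t_1}<\cdots<w_{t_k}$. Apply Lemma \ref{Lem_Brauer} to $\cC_{t_1}\cup\cdots\cup\cC_{t_k}$ and the intervals
\[
(w_{t_1},w_{t_2}),\ \ldots,\ (w_{t_{k-1}},w_{t_k}),\ (w_{t_k},v_0-2\eta).
\]
It yields functions $a_1,\ldots,a_k$. The condition $z^{(n)}(c_1a_1+\cdots+c_ka_k)=0$ consists of $k-1$ homogeneous equations in $k$ complex unknowns, so it has a non-zero solution. For this solution, \eqref{tail_zero} gives $c_i^n+\cdots+c_k^n=0$ for every $i=1,\ldots,k$. Hence all $c_i$ vanish, a contradiction.
\proofend

\begin{Rem}
Theorem \ref{Thm_triple} covers all scoring functions for $\Theta$, and Theorem \ref{Thm_main} covers regular scoring functions for all regularly identifiable reports. We do not know whether Theorem \ref{Thm_main} extends to expected scores that are non-smooth or have degenerate minima. Neither theorem concerns finite-dimensional parametric classes.
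\proofend
\end{Rem}

\section{Lipschitz and convex scoring functions}\label{Sec_Lip}

The scoring function in Proposition \ref{Pro_upper} has jumps as a function of the report. The usual scoring functions for $\VaR$ and for $(\VaR,\ES)$ are locally Lipschitz. Within the regular setting, no number of reports and observations produces such a score for $\PELVE_n$. The proof uses the symmetry of the Hessian, as do the applications of Osband's principle in \cite{FisZie} and \cite{FisHog}.

\begin{Thm}\label{Thm_Lip}
Let $\Gamma$ be as in Theorem \ref{Thm_main}, and let $S$ be a regular scoring function for $\Gamma$ with any number $m$ of observations. Then there is no $F_0^{\otimes m}$-integrable $\Lambda$ such that $|S(r,\cdot)-S(r',\cdot)|\leq|r-r'|\Lambda$ for all $r,r'$ near $\Gamma(F_0)$. In particular, there is no ball about $\Gamma(F_0)$ on which all the functions $S(\cdot,y)$ are convex.
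\end{Thm}

\noindent{\bf Proof.}
Suppose that $\Lambda$ exists. Define $\widetilde\gamma_\eta$ like $\gamma_\eta$, with $w_0$ in place of $v_0$. Fix $a,b\in[0,\frac12]$, and put $\gamma:=a\gamma_\eta+b\widetilde\gamma_\eta$. The proof of (a)--(c) in Lemma \ref{Lem_param} applies with $\gamma$ in place of $\gamma_\eta$ and $u=0$. Now all densities are at least $f_0/4$, so (a) holds for $\theta=1$ as well. We obtain a smooth $x_\eta:U\to E$ with $x_\eta(r_0)\to0$ as $\eta\downarrow0$, such that $F^r:=F_0+\gamma+x_\eta(r)$ satisfies
\[
\nabla_r\oS(r,F^r)=0,\qquad \oW(\vartheta(r),F^r)=0,\qquad\text{where }\vartheta(r):=(v,p(r),w(r)).
\]

Identify $E$ with $\RR^k$, and let $\partial_x$ denote differentiation of the distribution along $E$. At $r=r_0$ and $F=F^{r_0}$, put
\[
H_\eta:=\partial_r^2\oS,\qquad C_\eta:=\partial_r\nabla_x\oS,\qquad L_\eta:=\partial_x\oW,
\]
and let $J_\eta$ be the matrix in \eqref{Jac}. Differentiating the two equations at $r_0$ gives
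\[
H_\eta+C_\eta^\top x_\eta'=0,\qquad J_\eta\vartheta'+L_\eta x_\eta'=0.
\]
We drop the index $\eta$ in the case $\gamma=0$. Since $H$ is positive definite, $C$ is invertible. Applying \eqref{small} to the difference quotients of $S$ shows that $\nabla_r\oS(r_0,F_0+\gamma+x)$ converges, as a polynomial in $x$, to $\nabla_r\oS(r_0,F_0+x)$. Hence $C_\eta\to C$. Also $L_\eta\to L$, by \eqref{R_terms}. For small $\eta$ we therefore have
\begin{equation}\label{sym}
J_\eta\vartheta'C_\eta^{-1}L_\eta^\top=(C_\eta^{-1}L_\eta^\top)^\top H_\eta\,C_\eta^{-1}L_\eta^\top.
\end{equation}

Let $P:=\vartheta'C^{-1}L^\top$. This $3\times3$ matrix does not depend on $a$ and $b$. Letting $\eta\downarrow0$ in \eqref{sym}, we find that
\[
\begin{pmatrix}(1-a)f_0(v_0)&0&0\\0&-1&(1-b)f_0(w_0)\\-1&\partial_pR(w_0,p_0,F_0)&0\end{pmatrix}P
\]
is symmetric for all $a,b\in[0,\frac12]$. Comparing the entries $(1,2)$ and $(2,1)$ gives $P_{12}=P_{21}=P_{31}=0$. Comparing $(1,3)$ and $(3,1)$ then gives $P_{13}=P_{11}=0$. So for $\gamma=0$ the entry $(1,1)$ on the left of \eqref{sym} is zero. On the right it is positive, because $H$ is positive definite and the first row of $L$ is non-zero. This is a contradiction.

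Finally, a convex function bounded by $\Lambda(y)$ on a ball is Lipschitz on the concentric ball of half the radius, with a constant proportional to $\Lambda(y)$. So the last assertion follows from (i) of Definition \ref{Def_reg}.
\proofend

\appendix

\section{Two lemmas on forms}\label{App}

A \emph{low form} is a complex form whose degree lies in $\{1,\ldots,n-1\}$. For $n=1$ there are none. The first lemma is proved by the diagonalization method of Brauer \cite{Bra}.

\begin{Lem}\label{Lem_Brauer}
Let $J_1,\ldots,J_k$ be disjoint non-empty open subintervals of an open interval $J$, and let $\cC$ be a finite set of low forms on the complexification of $C_c^\infty(J)$. Then there are smooth complex functions $a_i$ with compact support in $J_i$ and $\int a_i^n=1$ such that every form in $\cC$ vanishes on the span of $a_1,\ldots,a_k$.
\end{Lem}

\noindent{\bf Proof.}
First let $k=1$. We use induction on an upper bound $e\leq n-1$ for the degrees. The case $e=0$ is trivial. Let $e\geq1$, suppose that $q$ of the forms have degree $e$, and put $N:=2q+1$.

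We choose functions $b_1,\ldots,b_N$ one after another, in disjoint subintervals of $J_1$ and with $\int b_j^n=1$. For $P\in\cC$, the coefficient of $c_1^{\nu_1}\cdots c_j^{\nu_j}$ in $P(c_1b_1+\cdots+c_jb_j)$ is a form of degree $\nu_j$ in $b_j$. By the induction hypothesis, $b_j$ can be chosen so that all these coefficients with $1\leq\nu_j\leq e-1$ vanish. On the span of $b_1,\ldots,b_N$, the forms of degree less than $e$ are then zero, and those of degree $e$ are linear in $y_j:=c_j^e$. The common null space $Z\subset\CC^N$ of these linear functions has dimension at least $q+1$.

Suppose that $\sum_jc_j^n=0$ whenever $(c_j^e)_j\in Z$. Discard the coordinates that vanish identically on $Z$, and take a point of $Z$ at which the others are non-zero. Near this point, with branches of $y_j^{1/e}$ fixed, the function $\sum_jy_j^{n/e}$ vanishes on $Z$. So its Hessian vanishes on $Z\times Z$. This Hessian is diagonal and non-degenerate, because $n/e>1$. Hence $\dim Z\leq N/2$, a contradiction. Thus some $a=\sum_jc_jb_j$ is a common zero of $\cC$ with $\int a^n=\sum_jc_j^n\neq0$, and we rescale it.

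For general $k$, choose the $a_j$ one after another. By the case $k=1$, we can make all coefficients of $P(c_1a_1+\cdots+c_ja_j)$ with $\nu_j\geq1$ vanish.
\proofend

\begin{Lem}\label{Lem_iso}
Let $\Delta$ be a polynomial of degree less than $2n$ on a real vector space. Suppose that $\Delta=\zeta^\top M\zeta$ near $0$, where $\zeta=(\rho,z)$ is smooth with values in $\RR^k\times\RR^d$, $\zeta(0)=0$, and $M$ is smooth and symmetric. Suppose also that the upper left $k\times k$ block $M_0$ of $M(0)$ is positive semidefinite. Then there is a finite set $\cC$ of low forms, containing the components of $\zeta^{(1)},\ldots,\zeta^{(n-1)}$, such that $M_0\rho^{(n)}(a)=0$ for every complex common zero $a$ of $\cC$ and $z^{(n)}$.
\end{Lem}

\noindent{\bf Proof.}
For a finite set $\cC$ of low forms containing these components, let $\Omega(\cC)\subset\CC^k$ be the span of the vectors $\rho^{(n)}(a)$, where $a$ runs through the common zeros of $\cC$ and $z^{(n)}$. Choose $\cC$ so that $\Omega:=\Omega(\cC)$ has the least possible dimension. Enlarging $\cC$ then leaves $\Omega$ unchanged. Adding the forms $a\mapsto\overline{P(\overline a)}$, $P\in\cC$, shows that $\Omega$ is closed under conjugation.

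Fix a common zero $a$ of $\cC$ and $z^{(n)}$, and expand formally
\[
\zeta(\sigma a+\tau b)=\sum_{i,j\geq0}\zeta_{ij}(b)\,\sigma^i\tau^j.
\]
The components of $\zeta_{ij}$ are forms of degree $j$. Enlarge $\cC$ by those with $0\leq i\leq n$ and $1\leq j\leq n-1$, and let $b$ be a common zero of the enlarged set and $z^{(n)}$. Modulo $\sigma^{n+1}$ and $\tau^{n+1}$,
\[
\zeta(\sigma a+\tau b)=\sigma^n\zeta^{(n)}(a)+\tau^n\big(\zeta^{(n)}(b)+O(\sigma)\big).
\]
So the coefficient of $\sigma^n\tau^n$ in $\Delta(\sigma a+\tau b)$ is $2\rho^{(n)}(a)^\top M_0\rho^{(n)}(b)$. It is zero, since $\Delta$ has degree less than $2n$.

The vectors $\rho^{(n)}(b)$ obtained in this way span $\Omega$, and $\Omega$ contains the conjugate of $\rho^{(n)}(a)$. Therefore $\rho^{(n)}(a)^\top M_0\overline{\rho^{(n)}(a)}=0$. As $M_0$ is real and positive semidefinite, $M_0\rho^{(n)}(a)=0$.
\proofend

\end{document}
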